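# The Number of Edge Modifications Needed for a Well-Conditioned Controllability Gramian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many edges of a linear discrete-time network must be modified in the worst case to make its controllability Gramian well conditioned. Modifications may create edges and self-loops and may use arbitrary real weights. Consider $n$ nodes, $m$ of them actuated, and a target $L$ between a large constant and a small multiple of $n/m$. We show that every network of bounded spectral norm can be turned into a stable one whose infinite-horizon Gramian has condition number at most $e^L$ by modifying $O(n^2/L)$ edges. Conversely, once Gaussian noise of small fixed norm is added to any such network, $\Omega(n^2/L)$ modifications are necessary with high probability. We also show that the Gramian of a stable network controllable from $r$ nodes can be reproduced exactly from one of them after $nr$ modifications. Finally, signed Erdős–Rényi networks with one input, mean degree $d\ge\log^9 n$, and weights of order $d^{-1/2}$ need $\Omega(nd/\log^5 n)$ modifications to attain a polynomial condition number. Up to logarithms, this is the cost of rebuilding the network.

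## I. Introduction

A large network driven from a few nodes is often controllable in principle and yet very hard to steer in some directions. One remedy is to install more actuators. Another is to keep the actuators and change the interconnections. The second option is attractive if a few well-chosen edges can do the job, and this hope motivates edge centrality measures and sparse design algorithms. Here we ask how many edges are needed when both the edges and their weights are chosen optimally.

### Literature review

The exponential growth of control energy with the ratio of nodes to actuators is studied for various network classes in [2]–[4]. The works [5], [6] identify the condition number of the Gramian as the quantity that decides whether control succeeds numerically. For structural controllability, which ignores conditioning, roughly one added edge replaces one actuator [7]; see also [8].

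For Gramian-based metrics, [9] searches for sparse modifications through convex relaxations, and [10] analyzes the effect of an edge modification on stability and system norms. Chanekar and Cortés [1] rank edges by their first-order effect and bound the effect of changing one edge. They leave multiple-edge bounds, and the synthesis of stable networks with controllability guarantees, as future work. These two questions are our starting point. To our knowledge, matching bounds on the required number of modifications have not been obtained before.

Our proofs draw on several earlier ideas. Section III builds on covariance assignment [12] and can be read as a Gramian-preserving version of Heymann's lemma [11]. Lower bounds for block Krylov matrices of symmetric matrices appear in [13]–[15], and random diagonal perturbations are used in that setting in [15], [16]. Those bounds depend on eigenvalue gaps and lose logarithms in the exponent. We need nonsymmetric matrices and no such loss, but we may design the starting block and use a longer horizon. Our lower bounds are in the spirit of matrix rigidity [17] and adapt Thoma's averaging method for Coulomb gases [18].

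### Statement of contributions

Our main result, Theorem II.1, shows that $\Theta(n^2/L)$ modifications are the worst-case price of condition number $e^L$ for networks of bounded norm, in the range $C\le L\le cn/m$. Three contributions lead to it. The first is an exact exchange of actuators for edges. The second is an upper bound for every network of bounded norm, stable or not. The third is a matching lower bound under Gaussian perturbations, valid for all weights, input matrices, and horizons. For perturbed contractions with freely designed inputs, it follows that one actuator is worth $\Theta(n)$ edges (Corollary V.4), in contrast with the structural theory. A last contribution is a lower bound for sparse random networks of at least polylogarithmic degree, which is sharp up to a power of $L$.

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. We let $E_r=(e_1\ \cdots\ e_r)$ and denote the unit circle by $\mathbb T$. Matrices are real unless stated otherwise, and *stable* means spectral radius less than one. The positive constants $c,C$ may change between occurrences and are absolute unless a dependence is indicated. We use repeatedly that a ball of radius $R$ in a $j$-dimensional real normed space contains an $\varepsilon$-net of at most $(3R/\varepsilon)^j$ points, for $\varepsilon\le R$.

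## II. Problem Statement

Consider the network
$$x(t+1)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
where $a_{ji}$ is the weight of the edge $i\to j$. After relabeling, actuating any $m$ nodes corresponds to $B=E_m$. The Gramian at horizon $T$ is
$$\mathcal W_T(A,B)=\sum_{t=0}^{T-1}A^tBB^\top (A^t)^\top .$$
For stable $A$ we allow $T=\infty$ and write $\mathcal W=\mathcal W_\infty$. Our metric is
$$\kappa_T(A,B)=\frac{\lambda_{\max}(\mathcal W_{T+1})}{\lambda_{\min}(\mathcal W_T)}\in[1,\infty],$$
with value $\infty$ if $\mathcal W_T$ is singular. It is the worst-case control energy multiplied by the largest energy amplification from input to state, so rescaling $B$ cannot improve it. The value $\kappa_\infty$ is the condition number of $\mathcal W$. The product $\operatorname{tr}(\mathcal W)\operatorname{tr}(\mathcal W^{-1})$ of two metrics used in [1] lies between $\kappa_\infty$ and $n^2\kappa_\infty$.

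Define the *edge cost*
$$N(A,B,L)=\min\{\|\Delta\|_0:\ A+\Delta\text{ is stable and }\kappa_\infty(A+\Delta,B)\le e^L\}.$$
Throughout, $G$ is an $n\times n$ matrix of independent real standard Gaussian entries.

**Theorem II.1** *(Edge cost of a well-conditioned Gramian).* For every $a\ge2$ and $\sigma\in(0,1]$ there are $c,C>0$ such that the following hold whenever $C\le L\le cn/m$.

1. Every $A$ with $\|A\|\le a$ satisfies $N(A,E_m,L)\le Cn^2/L$.
2. If $\|A_0\|\le a$ and $A=A_0+\sigma G/\sqrt n$, then $N(A,E_m,L)\ge cn^2/L$ with probability at least $1-2e^{-n/2}$.

Since $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$, the bounds match for the perturbed networks. For example, reaching condition number $n^{10}$ with one input takes $\Theta(n^2/\log n)$ modifications. The proof is completed in Section V-B.

## III. Exchanging Actuators for Edges

Replacing $A$ by $A+E_rK$ modifies only the $nr$ edges entering the first $r$ nodes. Condition (1) below is the classical assignability equation [12]. The point of the next result is that stability can be secured even if only one of the $r$ nodes is actuated.

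**Theorem III.1** *(Gramian assignment with fewer actuators).* Let $(A,E_r)$ be controllable, $1\le m\le r$, and $\Pi=I-E_rE_r^\top$. Suppose that $W\succ0$, $W\succeq E_mE_m^\top$, and
$$\Pi(W-AWA^\top)\Pi=0. \tag{1}$$
Then there is $K$ such that $A+E_rK$ is stable and $\mathcal W(A+E_rK,E_m)=W$.

*Proof.* We use the standard fact that, if $(F,J)$ is controllable and $FF^\top+JJ^\top=I$, then $F$ is stable and $\mathcal W(F,J)=I$. Let $P_{\mathcal F}$ denote the orthogonal projection onto a subspace $\mathcal F$. Call $(F,\mathcal F)$ *admissible* if $FF^\top=I-P_{\mathcal F}$ and $(F,P_{\mathcal F})$ is controllable.

Put $S=W^{1/2}$, $\hat A=S^{-1}AS$, and $\hat B=S^{-1}E_m$. Let $\mathcal B\subseteq\mathcal E$ be the ranges of $\hat B$ and $S^{-1}E_r$. Since $\mathcal E^\perp$ is the range of $S\Pi$, equation (1) says that $\hat A^\top$ is isometric on $\mathcal E^\perp$. Feedback preserves controllability, so $((I-P_{\mathcal E})\hat A,\mathcal E)$ is admissible.

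We now remove input directions one at a time. Let $(F,\mathcal F)$ be admissible with $\dim\mathcal F\ge2$, let $v\in\mathcal F$ be a unit vector, and put $\mathcal F'=\mathcal F\cap v^\perp$. For every real unit vector $q\in\ker F$, the matrix $F'=F+vq^\top$ satisfies $F'F'^\top=I-P_{\mathcal F'}$. We claim that $(F',\mathcal F')$ is admissible for all but finitely many $q$.

Define $g(z)=P_{\ker F}(zI-F)^{-1}v$. For $z\in\mathbb T$, the vector $x=(zI-F)^{-1}v$ satisfies $zx=Fx+v$ with $Fx\perp v$. As $F$ is a partial isometry,
$$\|g(z)\|^2=\|x\|^2-\|Fx\|^2=1 .$$
If $(F',P_{\mathcal F'})$ is uncontrollable, there is a nonzero complex $y\perp\mathcal F'$ with $y^*F'=zy^*$, and necessarily $|z|=1$. Then $y^*(zI-F)=(y^*v)q^\top$. Since $F$ is stable, $y^*v\ne0$, and we normalize it to $1$. This gives $q^\top g(z)=1$, and hence $g(z)=q$.

However, $g$ is real at only finitely many points of $\mathbb T$. Otherwise the real rational function $g$ would satisfy $g(z)=g(1/z)$ identically. It has no poles in $|z|\ge1$ and vanishes at infinity, so it would be zero, contradicting $\|g\|=1$ on $\mathbb T$. This proves the claim. Because $\dim\ker F=\dim\mathcal F\ge2$, a good $q$ exists.

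Repeating this step with $v\perp\mathcal B$ produces an admissible pair $(F,\mathcal B)$. Note that $\hat B\hat B^\top\preceq P_{\mathcal B}$. Let $V$ be a partial isometry from $\ker F$ onto $\mathcal B$, and set
$$F''=F+(P_{\mathcal B}-\hat B\hat B^\top)^{1/2}V .$$
Then $(F'',\hat B)$ is controllable and $F''F''^\top+\hat B\hat B^\top=I$. Every change made to $\hat A$ has range in $\mathcal E$. Thus $SF''S^{-1}=A+E_rK$ for some $K$, and this matrix has the required properties. ∎

Taking $W=\mathcal W(A,E_r)$ gives the following.

**Corollary III.2** *(Exact exchange).* If $A$ is stable and $(A,E_r)$ is controllable, then at most $nr$ edge modifications produce a stable $A'$ with $\mathcal W(A',e_1)=\mathcal W(A,E_r)$.

We also need a version that does not assume stability.

**Corollary III.3** *(From reachability to conditioning).* Suppose that $\|A\|\le a$ and $\mathcal W_\tau(A,E_r)\succeq\gamma^{-2}I$, with $a\ge2$, $\gamma\ge1$, and $\tau<\infty$. For each $1\le m\le r$ there is $K$ such that $A+E_rK$ is stable and
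$$I\preceq\mathcal W(A+E_rK,E_m)\preceq8\tau\gamma^2a^{4\tau}I .$$

*Proof.* Minimum-energy steering gives a matrix trajectory $X_{t+1}=AX_t+E_rU_t$ with $X_0=0$, $X_\tau=I$, and $\|U_t\|\le\gamma$. Continue it by $X_{\tau+t}=A^t-X_tA^\tau$ for $0\le t\le\tau$. Then $X_{2\tau}=0$, and along the whole trajectory $\Pi X_{t+1}=\Pi AX_t$ and $\|X_t\|\le2\gamma a^{2\tau}$. Hence $W=\sum_tX_tX_t^\top$ satisfies (1) and the stated bounds. Apply Theorem III.1. ∎

## IV. An Upper Bound for Every Network

We turn $r$ nodes into hubs. Their outgoing edges act as a freely designed input matrix $F$ for the other nodes, and their incoming edges implement Corollary III.3. The main task is to design $F$.

### A. Designing the Outgoing Edges

Given $H\in\mathbb R^{n\times n}$, a finite $T$, and $\varepsilon\in(0,1]$, define for $F\in\mathbb R^{n\times r}$
$$\mathcal C(F)=(\sqrt\varepsilon I\ \ F\ \ HF\ \cdots\ H^{T-1}F),\qquad Y(F)=\mathcal C(F)\mathcal C(F)^\top=\varepsilon I+\mathcal W_T(H,F).$$
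A *relation* is a complex vector $w=(x,u_0,\dots,u_{T-1})\in\ker\mathcal C(F)$. Its *polynomials* are $p(\zeta)=\sum_s(e_b^\top u_s)\zeta^s$, for $b=1,\dots,r$.

The first lemma is a maximal-volume argument, of a kind familiar from matrix approximation [19].

**Lemma IV.1** *(Relations at a determinant maximizer).* Let $F$ maximize $\det Y(F)$ subject to $\|F\|\le1$, and put $Y=Y(F)$. Every polynomial $p$ of a relation $w$ satisfies
$$\|Y^{-1/2}p(H)\|\le6T^2\|w\|.$$

*Proof.* By taking real and imaginary parts, it suffices to prove the bound $3T^2$ for real unit $w$. Let $b$ be the index of $p$, fix real unit vectors $h,y$, and put $F_\tau=F+\tau he_b^\top$. Then $\mathcal C(F_\tau)=\mathcal C(F)+\tau\dot{\mathcal C}$, where $\dot{\mathcal C}$ has rank at most $T$ and $\dot{\mathcal C}w=p(H)h$.

At most one singular value of $F_\tau$ exceeds $1$, and it is at most $1+|\tau|$. Right multiplication by an orthogonal matrix does not change $Y(F_\tau)$. After such a multiplication, $F_\tau$ is a feasible matrix with one column scaled by a factor in $[1,1+|\tau|]$. This scales $T$ columns of $\mathcal C$, so the Cauchy–Binet formula and maximality give
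$$\det Y(F_\tau)\le(1+|\tau|)^{2T}\det Y .$$

The matrix $V=\mathcal C(F)^\top Y^{-1/2}(I-yy^\top)+wy^\top$ has orthonormal columns. Therefore the polynomial
$$P(\tau)=\det\big(Y^{-1/2}\mathcal C(F_\tau)V\big)=\det\big(I-yy^\top+\tau Y^{-1/2}\dot{\mathcal C}V\big)$$
satisfies $|P(\tau)|\le(1+|\tau|)^T$. Its degree is at most $T$, and $P'(0)=y^\top Y^{-1/2}p(H)h$. Bernstein's inequality on $[-1/T,1/T]$ gives $|P'(0)|\le T^2(1+1/T)^T\le3T^2$. ∎

Next we show that adjusting the self-loops provides short relations whose polynomials have no common zero in the unit disk.

**Lemma IV.2** *(Existence of short relations).* Let $\|A\|\le1/4$ and $0<\delta\le1/4$. Let $r\ge r_0\ge1$ be integers, and put $\nu=\lceil n/r\rceil$, $T=r_0\nu$, and
$$\Lambda=\sqrt T\,(16/\delta)^\nu(9T/\varepsilon)^{3/r_0}.$$
There is a diagonal $D$ with $\|D\|\le\delta$ such that $H=A+D$ has the following property. For all $\|F\|\le1$ and $|z|\le1$, some relation $w$ with $\|w\|\le\Lambda$ has a polynomial $p$ with $p(z)=1$ whose coefficients have $\ell^1$-norm at most $\Lambda$.

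*Proof.* Let $\mathcal Z$ be a $\sqrt{\varepsilon/T}$-net of the closed unit disk with $|\mathcal Z|\le9T/\varepsilon$. Draw the diagonal entries $d_i$ independently and uniformly from $[-\delta,\delta]$. The $i$th leading principal minor of $A+D-\zeta I$ equals the previous one times $d_i+\xi_i$, where $\xi_i$ depends only on $d_1,\dots,d_{i-1}$. Since $\mathbb E|d_i+\xi|^{-1/2}\le2/\sqrt\delta$ for all $\xi\in\mathbb C$,
$$\mathbb E|\det(A+D-\zeta I)|^{-1/2}\le(2/\sqrt\delta)^n .$$
Summing over $\mathcal Z$, we can fix $D$ such that
$$|\det(H-\zeta I)|\ge(\delta/4)^n|\mathcal Z|^{-2}\quad\text{for all }\zeta\in\mathcal Z. \tag{2}$$

Now fix $z$ and $F=(f_1\ \cdots\ f_r)$, and let $M=(H-zI)/2$, so that $\|M\|\le1$. Define
$$Y_t=\varepsilon I+\sum_{s=0}^{t-1}M^sFF^\top (M^s)^*,\qquad Y_t'=Y_{t+1}-FF^\top .$$
For $t<T$ we have $\|Y_t\|\le T$, $Y'_t\succeq\varepsilon I$, and $Y_t'\succeq MY_tM^*$. Let $\zeta\in\mathcal Z$ be nearest to $z$ and put $M_\zeta=(H-\zeta I)/2$. Then
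$$M_\zeta Y_tM_\zeta^*\preceq2MY_tM^*+\tfrac12|z-\zeta|^2Y_t\preceq4Y_t'.$$
By (2), it follows that $\det Y_t'\ge\theta\det Y_t$, where $\theta=(\delta/16)^{2n}|\mathcal Z|^{-4}$.

Put $\gamma_{t,b}=f_b^\top\big(Y_t'+\sum_{j<b}f_jf_j^\top\big)^{-1}f_b$. The matrix determinant lemma gives
$$\prod_{t=0}^{T-1}\prod_{b=1}^r(1+\gamma_{t,b})=\prod_{t=0}^{T-1}\frac{\det Y_{t+1}}{\det Y'_t}\le\theta^{-T}(2T/\varepsilon)^n .$$
Hence some pair $(t,b)$ satisfies
$$1+\gamma_{t,b}\le(16/\delta)^{2\nu}(9T/\varepsilon)^{5/r_0}\le\Lambda^2/T .$$
The number $\gamma_{t,b}$ is the least squared norm of the coefficients that express $f_b$ through $f_1,\dots,f_{b-1}$ and the columns of $\sqrt\varepsilon I,MF,\dots,M^tF$. We therefore obtain $x,v_0,\dots,v_t$ with
$$\sqrt\varepsilon x+\sum_{s=0}^tM^sFv_s=0,\qquad e_b^\top v_0=1,\qquad\|x\|^2+\sum_s\|v_s\|^2\le\Lambda^2/T .$$
Expand $\sum_s((\zeta-z)/2)^sv_s=\sum_s\zeta^su_s$ in the variable $\zeta$. Since $|z|\le1$, we have $\sum_s\|u_s\|\le\sum_s\|v_s\|$. By the Cauchy–Schwarz inequality, $w=(x,u_0,\dots,u_{T-1})$ and its $b$th polynomial have the required properties. ∎

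To combine the lemmas we use the following quantitative corona theorem [20], [21, Appendix 3]. If $p_1,\dots,p_J$ are analytic in the unit disk and $\beta\le(\sum_j|p_j|^2)^{1/2}\le1$ there, then there are analytic $g_j$ with $\sum_jp_jg_j=1$ and $|g_j|\le C\beta^{-4}$. The constant does not depend on $J$.

**Proposition IV.3** *(Input design after adjusting self-loops).* There are absolute constants $r_0\in\mathbb N$ and $C$ with the following property. Let $\|A\|\le a$, $0<\delta\le1\le a$, $r\ge r_0$, and $\nu=\lceil n/r\rceil$. Then there are a diagonal $D$ with $\|D\|\le\delta$ and $F\in\mathbb R^{n\times r}$ with $\|F\|\le1$ such that
$$\mathcal W_{r_0\nu}(A+D,F)\succeq\Big(\frac{\delta}{4a}\Big)^{C\nu}I .$$

*Proof.* Dividing the system matrix by $4a$ only decreases the Gramian. It thus suffices to prove the bound $\delta^{C\nu}$ when $\|A\|,\delta\le1/4$. With $r_0$ and $\varepsilon$ to be fixed below, choose $D$ by Lemma IV.2 and then $F$ as in Lemma IV.1.

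Take a $(2T\Lambda)^{-1}$-net $z_1,\dots,z_J$ of the unit disk, with $J\le(6T\Lambda)^2$. Let $p_j$ be the polynomial that Lemma IV.2 provides at $z_j$. On the disk, $|p_j|\le\Lambda$ and $|p_j'|\le T\Lambda$, so
$$\tfrac12\le\Big(\sum_j|p_j|^2\Big)^{1/2}\le6T\Lambda^2 .$$
The corona theorem gives $\sum_jp_jg_j=1$ with $|g_j|\le C(T\Lambda^2)^4$. Since $\|H\|\le1/2$, Cauchy's estimates give $\|g_j(H)\|\le2\sup|g_j|$. Applying Lemma IV.1 to each term of
$$Y^{-1/2}=\sum_jY^{-1/2}p_j(H)g_j(H)$$
yields $\|Y^{-1}\|\le(2T\Lambda)^{C_1}$, where $C_1$ is absolute and does not depend on $r_0$.

Now fix $r_0=\lceil6C_1\rceil$. The definition of $\Lambda$ gives $\|Y^{-1}\|\le\delta^{-C_2\nu}\varepsilon^{-1/2}$ for an absolute $C_2$. Equivalently,
$$\varepsilon+\lambda_{\min}(\mathcal W_T(H,F))\ge\delta^{C_2\nu}\sqrt\varepsilon .$$
For $\varepsilon=\delta^{2C_2\nu}/4$, the right side equals $2\varepsilon$. Hence $\lambda_{\min}(\mathcal W_T(H,F))\ge\varepsilon$. ∎

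### B. Constructing the Modified Network

**Theorem IV.4** *(Performance achievable with $k$ edges).* Let $\|A\|\le a$ with $a\ge2$, and let $3n\max\{m,r_0\}\le k\le n^2$. There is $\Delta$ with $\|\Delta\|_0\le k$ such that $A+\Delta$ is stable and
$$I\preceq\mathcal W(A+\Delta,E_m)\preceq a^{Cn^2/k}I .$$

*Proof.* Let $r=\lfloor k/(3n)\rfloor$. Then $\max\{m,r_0\}\le r\le n/3$ and $\nu:=\lceil(n-r)/r\rceil\le6n^2/k$. Let $A_{22}$ be the submatrix of $A$ on the last $n-r$ nodes. Apply Proposition IV.3 to $A_{22}$ with $\delta=1$, and form
$$A_1=\begin{pmatrix}0&0\\F&A_{22}+D\end{pmatrix}.$$
Then $\|A_1\|\le a+2$ and
$$\mathcal W_{r_0\nu+1}(A_1,E_r)=\operatorname{diag}\big(I,\ \mathcal W_{r_0\nu}(A_{22}+D,F)\big)\succeq(4a)^{-C\nu}I .$$
Corollary III.3 gives a stable $A_1+E_rK$ whose Gramian satisfies the claimed bounds. This matrix differs from $A$ only in the first $r$ rows, the first $r$ columns, and the diagonal. These contain at most $2nr+n\le k$ entries. ∎

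**Remark IV.5** *(Energy alone).* By Theorem IV.4, $O(nm)$ modifications already bring the worst-case infinite-horizon energy down to $1$. The lower bounds below show that, for Gaussian-perturbed networks, this comes with amplification exponential in $n/m$. For this reason our metric accounts for both ends of the spectrum. •

## V. Lower Bounds on the Number of Modified Edges

We first show that a network with a well-conditioned Gramian is a low-rank perturbation of a matrix with spectrum on $\mathbb T$. We then show that few modifications cannot give a random network this form.

### A. Spectra Near the Unit Circle

**Lemma V.1** *(Structure of well-conditioned networks).* Let $B\in\mathbb R^{n\times m}$ and $\kappa_T(A,B)\le\kappa<\infty$. Then $\|A\|\le\sqrt\kappa$ and $A=SUS^{-1}+R$, where $U$ is orthogonal and
$$\|S\|\|S^{-1}\|\le\sqrt\kappa,\qquad\operatorname{rank}R\le2m,\qquad\|R\|\le2\sqrt\kappa .$$

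*Proof.* The identity $A\mathcal W_TA^\top+BB^\top=\mathcal W_{T+1}$ gives $\|A\|^2\le\kappa$. It also shows that $A\mathcal W_TA^\top-\mathcal W_T$ has rank at most $2m$. With $S=\mathcal W_T^{1/2}$, all but at most $2m$ singular values of $S^{-1}AS$ therefore equal $1$. Take $U$ to be an orthogonal polar factor of this matrix. ∎

The next estimate must hold uniformly in $M$, because the modified weights may be very large.

**Lemma V.2** *(Cost of a spectrum near the circle).* There is an absolute $c_1\in(0,1)$ such that, for every $M\in\mathbb R^{n\times n}$ and $\sigma\in(0,1]$, the event
$$\mathcal A=\big\{\|G\|\le3\sqrt n\text{ and all eigenvalues of }M+\sigma G/\sqrt n\text{ lie within }c_1\sigma^2\text{ of }\mathbb T\big\}$$
has probability at most $\exp(-c_1\sigma^2n^2+4n)$.

*Proof.* Restrict to the event that $X=M+\sigma G/\sqrt n$ has exactly $q$ pairs of nonreal eigenvalues. Write $X=QRQ^\top$ in real Schur form. The diagonal blocks $Z_i$ of $R$ are $n-2q$ scalars and $q$ arbitrary $2\times2$ blocks with nonreal spectrum. By the real Schur change of variables [22], the restricted law of $X$ is the image of the measure with density
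$$\varrho(Q,R)=c_{n,q}\,\mathcal J(R)\exp\Big(-\frac n{2\sigma^2}\|R-Q^\top MQ\|_F^2\Big)$$
with respect to Haar measure in $Q$ and Lebesgue measure in $R$. Here $\mathcal J$ is the product over $i>j$ of the absolute determinants of the maps $\Omega\mapsto\Omega Z_j-Z_i\Omega$. Equivalently, it is the product of $|\lambda-\mu|$ over unordered pairs of eigenvalues in different blocks.

*Dilating a block.* For a scalar block, set $\phi_t(Z)=e^tZ$. Write a $2\times2$ block as $Z=xI+\beta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)+V$, where $V$ is symmetric with eigenvalues $\pm v$. The eigenvalues of $Z$ are $x\pm iy$, where $y^2=\beta^2-v^2>0$. Let $\phi_t$ keep $V$ and map
$$x\mapsto e^tx,\qquad\beta\mapsto\beta_t=\operatorname{sign}(\beta)\sqrt{v^2+e^{2t}y^2}.$$
In both cases, $\phi_t$ is a diffeomorphism of the set of such blocks and multiplies the eigenvalues by $e^t$. Its Jacobian is $e^t$ or $e^{3t}\beta/\beta_t$, and so is at least $e^{-3|t|}$. Moreover, $|\partial_t\beta_t|\le e^t|y|$ and $|\partial_t^2\beta_t|\le2e^t|y|$.

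Fix $s\in(0,1]$. Let $\Phi$ apply $\phi_{t_i}$ to each $Z_i$ and leave all other coordinates unchanged, where the $t_i$ are independent and uniform on $\{-s,s\}$. Let $\mathcal S$ be the set of points $(Q,R)$ at which $\|X-M\|\le3$ and the eigenvalues are distinct with $|\log|\lambda||\le s/4$. We estimate the mean change of $\log\varrho$ under $\Phi$ at a point of $\mathcal S$.

*The Gaussian factor.* Let $M_i$ be the diagonal block of $Q^\top MQ$ corresponding to $Z_i$, so that $\|Z_i-M_i\|\le3$. By the derivative bounds above, the second derivative of $t\mapsto\|\phi_t(Z_i)-M_i\|_F^2$ is bounded by an absolute constant on $[-1,1]$. Since $\mathbb Et_i=0$, the exponent decreases on average by at most $Cs^2n^2/\sigma^2$.

*The repulsion factor.* For eigenvalues $\lambda,\mu$ of blocks $i\ne j$, let $\omega$ be their angular distance and $h=\log|\lambda/\mu|$. Then
$$|e^{t_i}\lambda-e^{t_j}\mu|^2=4e^{t_i+t_j}|\lambda\mu|\Big(\sin^2\frac\omega2+\sinh^2\frac{h+t_i-t_j}2\Big).$$
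The logarithm of $e^{t_i+t_j}$ has mean zero. Since $|h|\le s/2$, the bracket is never smaller than at $t_i=t_j=0$. If $\omega\le s/2$ and $t_i\ne t_j$, it is larger by a factor of at least $9/2$. Each pair with $\omega\le s/2$ therefore adds at least $1/4$ to the mean of $\log\mathcal J$.

Cut $\mathbb T$ into at most $14/s$ arcs of length at most $s/2$. By the Cauchy–Schwarz inequality, at least $sn^2/28-n$ pairs from different blocks have their arguments in a common arc.

*Conclusion.* On $\mathcal S$ we have shown that
$$\mathbb E\log\frac{(\varrho\circ\Phi)\operatorname{Jac}\Phi}{\varrho}\ge\frac{sn^2}{112}-\frac{Cs^2n^2}{\sigma^2}-4n .$$
Take $s$ to be a small multiple of $\sigma^2$. Jensen's inequality gives $\mathbb E[(\varrho\circ\Phi)\operatorname{Jac}\Phi]\ge e^{c\sigma^2n^2-4n}\varrho$ on $\mathcal S$. Integrating and changing variables,
$$\int_{\mathcal S}\varrho\le e^{-c\sigma^2n^2+4n}\int\varrho .$$
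For small $c_1$, the set $\mathcal S$ contains almost every point corresponding to $\mathcal A$. Summing over $q$ finishes the proof. ∎

### B. Networks With Gaussian Perturbations

**Theorem V.3** *(Limit on all multiple-edge modifications).* Let $A=A_0+\sigma G/\sqrt n$, with $A_0$ deterministic and $\sigma\in(0,1]$. With probability at least $1-2e^{-n/2}$, we have $\|G\|\le3\sqrt n$ and
$$\log\kappa_T(A+\Delta,B)\ge\frac{c_2\,\sigma^2n^2}{\|\Delta\|_0+nm}-C_3\log\frac{2+\|A_0\|}\sigma \tag{3}$$
simultaneously for all $\Delta$, all $m\ge1$, all $B\in\mathbb R^{n\times m}$, and all $T$. Here $c_2,C_3$ are absolute, and $A+\Delta$ needs to be stable only if $T=\infty$.

*Proof.* Put $\alpha=2+\|A_0\|$ and $c_2=c_1/16$. Fix $k$ and $m$, let $\ell=k+nm$, and define $\log\kappa$ as the right side of (3) with $\|\Delta\|_0=k$. Since $\kappa_T\ge1$, only pairs $(k,m)$ with $\kappa>1$ matter. For large $C_3$, this forces $\ell\le n^2$ and $\sigma^2n\ge18/c_1$.

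Suppose that $\|G\|\le3\sqrt n$ and that (3) fails for this pair. By Lemma V.1,
$$A+\Delta-PQ^\top=SUS^{-1},$$
where $P,Q\in\mathbb R^{n\times2m}$ satisfy $\|P\|\le1$ and $\|Q\|\le2\sqrt\kappa$. Also $\|\Delta\|\le2\alpha\sqrt\kappa$.

Let $\varepsilon=c_1\sigma^2/\sqrt\kappa$. Take spectral-norm nets of precision $\varepsilon/3$ for $Q$ and for $\Delta$ on each possible support, and of precision $\varepsilon/(6\sqrt\kappa)$ for $P$. This produces a deterministic set $\mathcal N$ that contains a matrix $M'$ within $\varepsilon$ of $\Delta-PQ^\top$, with
$$|\mathcal N|\le\binom{n^2}k\Big(\frac{18\alpha\kappa}{c_1\sigma^2}\Big)^{k+4nm}.$$
Use $\binom{n^2}k\le h^{-k}e^{hn^2}$ with $h=c_1\sigma^2/4$. For large $C_3$, this gives
$$\log|\mathcal N|\le\tfrac14c_1\sigma^2n^2+4\ell\log\kappa+C\ell\log(\alpha/\sigma)\le\tfrac12c_1\sigma^2n^2 .$$

By the Bauer–Fike theorem, every eigenvalue of $A+M'$ lies within $\varepsilon\sqrt\kappa=c_1\sigma^2$ of $\mathbb T$. Apply Lemma V.2 to $M=A_0+M'$ for each $M'\in\mathcal N$. The failure probability for the pair $(k,m)$ is then at most $\exp(-c_1\sigma^2n^2/2+4n)\le e^{-5n}$. Sum over the at most $n(n^2+1)$ relevant pairs and add $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$. ∎

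*Proof of Theorem II.1.* For part 1, apply Theorem IV.4 with $k=\lceil C(\log a)n^2/L\rceil$. The assumed range of $L$ makes this choice admissible. For part 2, once $L$ exceeds a constant, (3) gives $\|\Delta\|_0+nm\ge c'n^2/L$, where $c'$ depends only on $a$ and $\sigma$. For $c\le c'/2$, the term $nm$ is at most half of the right side. ∎

**Corollary V.4** *(One actuator is worth $\Theta(n)$ edges).* In Theorem V.3, suppose that $\|A_0\|+3\sigma\le\rho<1$. With probability at least $1-2e^{-n/2}$, for all $m\ge1$ and $k\ge3r_0n$ with $k+nm\le cn^2$,
$$\inf_{\Delta,B}\ \log\kappa_\infty(A+\Delta,B)=\Theta\Big(\frac{n^2}{k+nm}\Big).$$
The infimum is over all $B\in\mathbb R^{n\times m}$ and all $\|\Delta\|_0\le k$ with $A+\Delta$ stable. The constants depend only on $\rho$ and $\sigma$.

*Proof.* The lower bound is (3). If $k\ge nm$, the upper bound follows from Theorem IV.4 with $B=(e_1\ 0\ \cdots\ 0)$. Otherwise $m>r_0$, and we take $\Delta=D$ and $B=F$ from Proposition IV.3 with $r=m$, $a=1$, and $\delta=(1-\rho)/2$. Then $\lambda_{\min}(\mathcal W)\ge(\delta/4)^{C\lceil n/m\rceil}$. Since $\|A+D\|\le(1+\rho)/2$, the value $\lambda_{\max}(\mathcal W)$ is bounded in terms of $\rho$. ∎

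### C. Sparse Random Networks

Deleting every edge and installing a directed line with unit weights gives $\mathcal W=I$ from one input. Hence $N(A,e_1,0)\le\|A\|_0+n$ for every $A$. For sparse random networks, little can be saved over this strategy.

**Theorem V.5** *(Lower bound for sparse networks).* For each $\sigma\in(0,1]$ there are $c_*>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le d\le n$, and $\log n\le L\le c_*d^{1/8}$. Let $A=A_0+X$, where $A_0$ is deterministic with $\|A_0\|\le n$, and $X$ has independent entries with mean zero, variance $\sigma^2/n$, and $|X_{ij}|\le d^{-1/2}$. With probability at least $1-e^{-n}$, for all $\Delta$, $m$, $B\in\mathbb R^{n\times m}$, and $T$,
$$\kappa_T(A+\Delta,B)\le e^L\quad\Longrightarrow\quad\|\Delta\|_0+dm\ge c_*\,nd/L^5 .$$

*Proof.* Constants in this proof depend only on $\sigma$. We use Girko's Hermitization. For a complex matrix $Y$ and $\eta\ge0$, let
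$$\varphi_\eta(Y)=\frac1{2n}\log\det(YY^*+\eta^2I).$$
For $\eta>0$, this function is $(2\eta)^{-1}$-Lipschitz in the spectral norm. For smooth, compactly supported $\chi$,
$$\frac1n\sum_i\chi(\lambda_i(Y))=\frac1{2\pi}\int_{\mathbb C}\nabla^2\chi(z)\,\varphi_0(Y-zI)\,d^2z. \tag{4}$$

Let $\Gamma$ have independent, circularly symmetric complex Gaussian entries of variance $\sigma^2/n$. Choose $\chi:\mathbb C\to[0,1]$ equal to $1$ on $\mathbb T$ and supported in a thin annulus. By Lemma A.1(ii), we can do so in such a way that the left side of (4) has mean at most $1/2$ for $Y=M+\Gamma$, for every $M$ and all large $n$.

Put $\eta=c_0/L$. The small constant $c_0$ is fixed at the end of the proof, and $c_*$ is taken small in terms of $c_0$. In particular, $\eta\ge d^{-1/8}$. Let $k=\lfloor c_*nd/L^5\rfloor$. The matrices with at most $k$ nonzero entries and norm at most $3e^L$ have an $\eta^2$-net $\mathcal N$ of size at most $e^{CkL}$.

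Apply Lemma A.1(i) over $\mathcal N$ and over an $\eta^2$-net of the disk $|z|\le2$. For small $c_*$, the union bound costs at most half of the exponent in that lemma. Since $\eta^4nd\ge n\sqrt d$, with probability at least $1-e^{-n}$ we have
$$\big|\varphi_{\eta'}(A+\Delta'-zI)-\mathbb E\varphi_0(A_0+\Delta'+\Gamma-zI)\big|\le C\eta \tag{5}$$
for all $\Delta'\in\mathcal N$, $|z|\le2$, and $\eta'\in\{\eta,2\eta\}$.

Suppose that (5) holds and the theorem's implication fails. Lemma V.1 gives $A+\Delta=Z+R$ with $Z=SUS^{-1}$. It also gives $\|\Delta\|\le e^{L/2}+2n\le3e^L$. Let $\Delta'\in\mathcal N$ be nearest to $\Delta$, and put $Y=A_0+\Delta'+\Gamma$. Expectations below are over $\Gamma$.

Adding $R$ changes the singular value counting function by at most $2m$. It therefore changes $\varphi_{\eta'}(Z-zI)$ by at most $CmL/n\le\eta$. Hence
$$|\varphi_{\eta'}(Z-zI)-\mathbb E\varphi_0(Y-zI)|\le C\eta,\qquad\eta'\in\{\eta,2\eta\}. \tag{6}$$
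In particular, $\varphi_{2\eta}(Z-zI)-\varphi_\eta(Z-zI)\le C\eta$.

For $|z|\le2$ with $z\notin\mathbb T$, every singular value $s$ of $Z-zI$ is at least $s_0=e^{-L/2}\big||z|-1\big|$. Treating $s\ge\eta$ and $s<\eta$ separately gives
$$\log\Big(1+\frac{\eta^2}{s^2}\Big)\le C\Big(1+\log\frac1{s_0}\Big)\log\frac{s^2+4\eta^2}{s^2+\eta^2}.$$
Summing over the singular values and using (6),
$$|\varphi_0(Z-zI)-\mathbb E\varphi_0(Y-zI)|\le C\eta\Big(L+\log\frac1{||z|-1|}\Big).$$
Now integrate against $\nabla^2\chi$. The left side of (4) equals $1$ for $Z$, whose spectrum lies on $\mathbb T$, and has mean at most $1/2$ for $Y$. Thus $1/2\le C\eta L=Cc_0$, where $C$ does not depend on $c_0$. This is false for small $c_0$. ∎

**Remark V.6** *(Erdős–Rényi networks).* Let each edge be present independently with probability $d/n$, with a weight $\pm\sigma/\sqrt d$ of random sign. Suppose that $\sigma$ is fixed and $d\ge\log^9n$. By Theorem V.5, any fixed polynomial condition number with one input requires $\Omega(nd/\log^5n)$ modifications, while $O(nd)$ suffice. Theorem V.5 does not cover nonnegative networks scaled to have spectral radius below one, since their parameter $\sigma$ tends to zero as $d$ grows. •

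## VI. Conclusions

For networks of bounded norm and $C\le L\le cn/m$, we have shown that a stable network with Gramian condition number at most $e^L$ can always be obtained with $O(n^2/L)$ edge modifications. After a small Gaussian perturbation, no method of selecting edges and weights can improve this order. The lower bounds remain valid under any further restriction on the location, sign, or size of the modifications.

The upper bound does use these freedoms. It concerns the infinite horizon, gives no explicit stability margin, and relies on a determinant maximization for which we have not provided an efficient algorithm. Open problems include an efficient construction with a controlled horizon, the exact dependence on $L$ for sparse networks, and the case of bounded degree.

## Appendix

**Lemma A.1** *(Comparison with a complex Gaussian network).* Let $X$, $\Gamma$, and $\varphi_\eta$ be as in Section V-C, and let $M\in\mathbb C^{n\times n}$ be deterministic. With constants depending only on $\sigma$:

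(i) For $d^{-1/8}\le\eta\le1$,
$$\mathbb P\big(|\varphi_\eta(M+X)-\mathbb E\varphi_0(M+\Gamma)|>C\eta\big)\le Ce^{-c\eta^4nd}.$$

(ii) For $0<\delta<1$, the expected fraction of eigenvalues of $M+\Gamma$ within $\delta$ of $\mathbb T$ is at most $C(\delta+1/(\delta n))^{1/2}$.

*Proof.* (i) Let $\mathbf H=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ and $f(s)=\frac12\log(s^2+\eta^2)$. Then
$$\varphi_\eta(Y)=\frac1{2n}\operatorname{tr}f(\mathbf H)=\frac1{2n}\log|\det(\mathbf H-i\eta I)|.$$
We make four comparisons, each with error $O(\eta)$.

*Concentration.* We follow [24]. Since $\int|f''|\le C/\eta$, the function $f$ is a difference of two convex $C/\eta$-Lipschitz functions. So $\varphi_\eta(M+X)$ is a difference of two convex functions of $X$, each $C/(\eta\sqrt n)$-Lipschitz in the Frobenius norm. Talagrand's inequality for convex Lipschitz functions of independent variables bounded by $d^{-1/2}$ shows that a deviation of $\eta$ from the mean has probability at most $Ce^{-c\eta^4nd}$.

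*Replacement by real Gaussians.* Since $\|(\mathbf H-i\eta I)^{-1}\|\le1/\eta$, the third derivative of $\varphi_\eta$ in any single entry is at most $C/(n\eta^3)$ in absolute value. The matrices $X$ and $\sigma G/\sqrt n$ have the same first two moments, and the third absolute moments of their entries sum to at most $Cn/\sqrt d$. Lindeberg's entry-by-entry replacement [25] thus changes the mean by at most $C/(\eta^3\sqrt d)\le C\eta$.

*From real to complex Gaussians.* Let $Y=M+\sqrt t\,\sigma G/\sqrt n+\sqrt{1-t}\,\Gamma$, with $G$ and $\Gamma$ independent. Gaussian integration by parts, written with Wirtinger derivatives, gives
$$\frac d{dt}\mathbb E\varphi_\eta(Y)=\frac{\sigma^2}n\sum_{i,j}\mathbb E\operatorname{Re}\frac{\partial^2\varphi_\eta}{\partial Y_{ij}^2},\qquad\frac{\partial^2\varphi_\eta}{\partial Y_{ij}^2}=-\frac1{2n}\Big(\big[Y^*(YY^*+\eta^2I)^{-1}\big]_{ji}\Big)^2 .$$
The matrix in square brackets has norm at most $1/(2\eta)$. The total change is therefore at most $1/(n\eta^2)\le\eta$.

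*Removing $\eta$.* Śniady's comparison theorem [23, Theorem 4] implies that the mean of a decreasing function, summed over the singular values of $M+\Gamma$, is largest at $M=0$. It therefore suffices to bound $\mathbb E(\varphi_\eta-\varphi_0)(\Gamma)$. Put $\Gamma_1=\sqrt n\,\Gamma/\sigma$. Expansion in minors gives, for $x\ge0$,
$$\mathbb E\det(\Gamma_1\Gamma_1^*+xI)=n!\sum_{j=0}^n\binom nj\frac{x^j}{j!}\le n!\,e^{2\sqrt{nx}} .$$
Also, $\det(\Gamma_1\Gamma_1^*)$ is a product of independent Gamma variables of shapes $1,\dots,n$, so its expected logarithm is at least $\log n!-1-\log n$. Jensen's inequality with $x=n\eta^2/\sigma^2$ now yields
$$0\le\mathbb E(\varphi_\eta-\varphi_0)(M+\Gamma)\le\frac\eta\sigma+\frac{1+\log n}{2n}\le C\eta .$$

(ii) We use isotropic averaging as in [18]. In complex Schur coordinates $M+\Gamma=QRQ^*$, the density $\varrho$ is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^2\exp\big(-n\|R-Q^*MQ\|_F^2/\sigma^2\big),$$
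where the $\lambda_i$ are the diagonal entries of $R$. Let $N_\delta$ count the pairs of eigenvalues at distance at most $4\delta$.

Translate each $\lambda_i$ by an independent uniform point on the circle of radius $4e\delta$ about the origin. By subharmonicity, the mean of the new $\log|\lambda_i-\lambda_j|$ is at least $\log\max\{|\lambda_i-\lambda_j|,4e\delta\}$. Hence $\log\varrho$ increases on average by at least $2N_\delta-(4e\delta n/\sigma)^2$. Translations preserve Lebesgue measure, so Jensen's inequality and integration give
$$\mathbb E\exp\big(2N_\delta-(4e\delta n/\sigma)^2\big)\le1 .$$
It follows that $\mathbb EN_\delta\le C\delta^2n^2$.

The annulus of points within $\delta$ of $\mathbb T$ splits into at most $C/\delta$ sets of diameter at most $4\delta$. By the Cauchy–Schwarz inequality, the squared number of eigenvalues in it is at most $(C/\delta)(n+2N_\delta)$. Taking expectations proves the claim. ∎

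## References

[1] P. V. Chanekar and J. Cortés, "Encoding impact of network modification on controllability via edge centrality matrix," arXiv:2107.09890.

[2] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[3] G. Yan et al., "Spectrum of controlling and observing complex networks," *Nature Physics*, vol. 11, 2015.

[4] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

[5] J. Sun and A. E. Motter, "Controllability transition and nonlocality in network control," *Phys. Rev. Lett.*, vol. 110, 2013.

[6] Y.-Z. Chen, L. Wang, W. Wang, and Y.-C. Lai, "The paradox of controlling complex networks: control inputs versus energy requirement," arXiv:1509.03196.

[7] W.-X. Wang, X. Ni, Y.-C. Lai, and C. Grebogi, "Optimizing controllability of complex networks by minimum structural perturbations," *Phys. Rev. E*, vol. 85, 2012.

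[8] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: complexity analysis," arXiv:1803.07928.

[9] C. O. Becker, S. Pequito, G. J. Pappas, and V. M. Preciado, "Network design for controllability metrics," arXiv:1902.04195.

[10] G. Lindmark and C. Altafini, "Investigating the effect of edge modifications on networked control systems," arXiv:2007.13713.

[11] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[12] E. G. Collins and R. E. Skelton, "A theory of state covariance assignment for discrete systems," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[13] R. Peng and S. Vempala, "Solving sparse linear systems faster than matrix multiplication," *Proc. SODA*, 2021.

[14] Z. Nie, "Matrix anti-concentration inequalities with applications," *Proc. STOC*, 2022.

[15] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?" arXiv:2508.06486.

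[16] R. A. Meyer, C. Musco, and C. Musco, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," arXiv:2305.02535.

[17] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *Proc. MFCS*, 1977.

[18] E. Thoma, "Overcrowding and separation estimates for the Coulomb gas," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[19] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[20] M. Rosenblum, "A corona theorem for countably many functions," *Integral Equations Operator Theory*, vol. 3, 1980.

[21] N. K. Nikol'skiĭ, *Treatise on the Shift Operator*. Springer, 1986.

[22] A. Edelman, "The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law," *J. Multivariate Anal.*, vol. 60, 1997.

[23] P. Śniady, "Random regularization of Brown spectral measure," *J. Funct. Anal.*, vol. 193, 2002; theorem numbering as in arXiv:math/0105109.

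[24] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.

[25] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, vol. 34, 2006.
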